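# THE STARTING POINTS FROM WHICH ALTERNATING RESOLVENTS OF HOMOGENEOUS OPERATORS CONVERGE STRONGLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two maximal monotone operators in a separable, infinite-dimensional Hilbert space $H$, whose graphs are cones and whose only common zero is $0$. We determine which sets can occur as the set of starting points from which the method of alternating resolvents, with constant parameters, converges strongly. They are $H$ itself and the closed, not necessarily convex, cones $S$ such that $\operatorname{dist}(y_k,S)\to1$ for some orthonormal sequence $(y_k)$. We also solve the same problem for alternating projections between a hyperplane and a convex cone which meet only at $0$. In particular, strong convergence in Hundal's example fails on an open dense set with Haar null complement.

*Mathematics Subject Classification.* 47J25, 47H05, 47H09.

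*Key words and phrases.* Alternating resolvents, alternating projections, proximal point algorithm, Hundal's example, homogeneous operator.

## 1. Introduction

Given two intersecting closed convex sets $K_1,K_2$ in a real Hilbert space $H$, one may look for a common point by means of the alternating projections

$$x_{2n+1}=P_{K_1}x_{2n},\qquad x_{2n+2}=P_{K_2}x_{2n+1},\qquad n=0,1,\dots. \tag{1}$$

By Bregman's theorem [10], $(x_n)$ converges weakly to such a point. Hundal [15] found a hyperplane $K_1$ and a convex cone $K_2$ with $K_1\cap K_2=\{0\}$, together with a starting point for which the convergence is not strong. Simpler constructions were given by Matoušková and Reich [19], by Kopecká [16], and recently by Bauschke and Tung [7]. There are analogous examples for gradient flows (Baillon [2]) and for the proximal point algorithm (Güler [14]; see also [3, 6]).

Scheme (1) is the case of normal cone operators in the method of alternating resolvents

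$$x_{2n+1}=J^A_{\beta_n}x_{2n},\qquad x_{2n+2}=J^B_{\mu_{n+1}}x_{2n+1},\qquad n=0,1,\dots, \tag{2}$$

where $A,B$ are maximal monotone, $J^A_\beta=(I+\beta A)^{-1}$, and $\beta_n,\mu_n>0$. Motivated by Hundal's example, Boikanyo and Moroşanu [8, 9] added anchoring terms to (2) and obtained strong convergence from all starting points. A quantitative analysis is given in [13].

The introduction of [8] quotes Hundal's example as failing at every nonzero starting point. This cannot hold literally, since $x_1=0$ whenever $x_0\perp K_1$, but it suggests a question. Call the set of all $x_0$ for which $(x_n)$ converges strongly the *convergence set* of the method. **Which sets are convergence sets?**

The examples above exhibit particular bad orbits. The closest earlier result we know of is that of Kopecká and Paszkiewicz [17]. They found three subspaces such that, for every nonzero starting point, some order of the projections, depending on that point, gives a sequence which does not converge in norm. In their linear setting, the points which are good for every order form a closed subspace. For (1) and (2) there is no such linear structure, and the order cannot be chosen.

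We answer the question for the class to which Hundal's example belongs: the graphs of $A$ and $B$ are cones, the only common zero is $0$, and the parameters are constant. Call a closed cone $S$, convex or not, *thin* if

$$\operatorname{dist}(y_k,S)\to1\quad\text{for some orthonormal sequence }(y_k). \tag{3}$$

We show that, when $H$ is separable and infinite-dimensional, the convergence sets in this class are exactly $H$ and the thin cones (Theorem 9). Thus one bad starting point forces a generic starting point to be bad, but (3) is the only restriction on the closed cone of good points.

Each thin cone is realized by $A=B=\nabla f$, where $f$ is convex and $\nabla f$ is Lipschitz. The same $f$ works for the gradient flow and for a wide class of variable parameters, including those of [8] (Theorem 8). As an application, we show that the statement quoted in [8] does hold for a suitable pair of convex sets which are not cones (Theorem 10).

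## 2. Preliminary Results

Throughout, $H$ is a separable, infinite-dimensional real Hilbert space. A *cone* is a nonempty set $S$ with $tS\subset S$ for all $t\ge0$. An operator is *homogeneous* if its graph is a cone. The resolvents of a homogeneous maximal monotone operator are positively homogeneous, and the normal cone operator of a closed convex cone is homogeneous. We write $F=A^{-1}(0)\cap B^{-1}(0)$.

**Lemma 1** (cf. Bauschke, Combettes and Reich [5])**.** *If $A,B$ are maximal monotone, $F=\{0\}$, and the parameters in (2) are constant, then $(\|x_n\|)$ is nonincreasing and $x_n\rightharpoonup0$.*

Indeed, by [5] the iterates of a composition $T$ of two resolvents converge weakly to a fixed point of $T$, if there is one. Firm nonexpansivity gives $\|x_n\|^2+\|x_n-x_{n-1}\|^2\le\|x_{n-1}\|^2$, whence $\operatorname{Fix}T=F$ and $x_n-x_{n-1}\to0$.

A Borel set is *Haar null* if some Borel probability measure vanishes on all its translates. Countable unions of Haar null sets are Haar null [12].

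**Lemma 2** (Matoušková [18])**.** *A closed convex subset of $H$ with empty interior is Haar null.*

For a closed cone $S$, put
$$\sigma(y)=\sigma_S(y)=\sup\{\langle y,s\rangle: s\in S,\ \|s\|\le1\}.$$
This function is nonnegative, sublinear and $1$-Lipschitz. Minimizing along each ray of $S$ gives

$$\operatorname{dist}(y,S)^2=\|y\|^2-\sigma(y)^2. \tag{4}$$

Hence (3) means that $\sigma(y_k)\to0$.

**Lemma 3.** (i) *A closed cone $S$ is thin if and only if $\sigma(v_n)\to0$ for some weakly null sequence $(v_n)$ with $\|v_n\|\to1$.* (ii) *Thin cones are nowhere dense and Haar null.*

*Proof.* (i) Orthonormal sequences are weakly null. Conversely, the Gram–Schmidt process applied to a sufficiently sparse subsequence $(v_{n_k})$ gives an orthonormal sequence with $\|y_k-v_{n_k}\|\to0$.

(ii) Let $Q$ be the closed convex hull of $\{s\in S:\|s\|\le1\}$. If $Q$ contained a ball with center $x$ and radius $r>0$, then $\sigma(y_k)\ge\langle x,y_k\rangle+r\to r$, contrary to (3). So $Q$ has empty interior. Every bounded subset of $S$ lies in some $nQ$, and both assertions follow, the second by Lemma 2. □

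For the rest of this section we fix a thin cone $S$ and construct a convex function associated with it. Passing to a subsequence in (3), choose an orthonormal sequence $(y_k)_{k\ge0}$ with $\sigma(y_k)\le8^{-2^{k+1}}$. We define vectors $a_i$ for $i\in\mathbb Z\setminus\{0\}$, and write $\tau_i=\sigma(a_i)$.

*Positive indices.* Let $I_k=\{2^k,\dots,2^{k+1}-1\}$. For $m=2^k(1+s)\in I_k$, set
$$a_m=2^m\big((1-s)y_k+sy_{k+1}\big).$$
Then $a_{m+1}-2a_m=2^{m+1-k}(y_{k+1}-y_k)$, and

$$\|a_m\|\le2^m,\qquad \tau_m\le4^{-m-1},\qquad \|a_{m+1}-2a_m\|\le3\cdot2^{m-k}\qquad(m\in I_k). \tag{5}$$

*Negative indices.* Let $V$ be the dense subspace of all $z\in H$ such that $\langle z,y_k\rangle=0$ for all but finitely many $k$. Choose a sequence $(z_j)_{j\ge1}$ in $V$ which is dense in $H$, and put $w=\sum_k2^{-k}y_k$. Set $a_{-j}=\varepsilon_j(z_j+w/j)$, where $\varepsilon_j>0$ is so small that

$$\|a_{-j}\|\le4^{-j},\qquad \varepsilon_j|\langle z_j,y_k\rangle|\le4^{-k}\quad\text{for all }k\ge0. \tag{6}$$

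By (5) and (6), $\sum_i\tau_i\|a_i\|\le\frac14+\frac1{15}<\frac12$. Define

$$b_i(\xi)=\big(\langle\xi,a_i\rangle-\tau_i\|\xi\|\big)^+,\qquad g(\xi)=\frac12\|\xi\|^2+\frac12\sum_i b_i(\xi)^2\in[0,\infty],\qquad f=g^*, \tag{7}$$

where $g^*$ is the Fenchel conjugate. We shall use the following property:

$$\xi\in S\ \Rightarrow\ b_i(\xi)=0\text{ for all }i;\qquad \xi\notin S\ \Rightarrow\ b_{-j}(\xi)>0\text{ for some }j\ge1. \tag{8}$$

The first implication follows from the definition of $\sigma$. If $\xi\notin S$, then by (4) the open set $\{a:\langle\xi,a\rangle>\sigma(a)\|\xi\|\}$ contains $\xi$. It therefore contains a term of the dense sequence $(z_j+w/j)$, and with it the positive multiple $a_{-j}$.

The vectors $a_m$ follow a path through an orthonormal sequence, an idea taken from Hundal's construction [15]. The vectors $a_{-j}$ encode $S$. Their common component $w$ will exclude eigenvectors of $\nabla f$ outside $S$. This is in the spirit of the removal of critical points in infinite dimensions [1], although no result of [1] is used.

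**Lemma 4.** *The function $f$ is convex and positively homogeneous of degree two, $\nabla f$ is $2$-Lipschitz, and $0<f(x)\le\frac12\|x\|^2$ for $x\ne0$. Moreover, $\|\nabla f(x)\|\le\|x\|$ on $H$, and $\nabla f(x)=x$ on $S$.*

*If $\xi=\nabla f(x)$ has norm one, $b_i=b_i(\xi)$, and $\theta=1-\sum_i\tau_ib_i$, then $\frac12\le\theta\le1$ and*

$$2f(x)=\langle x,\xi\rangle=1+\sum_ib_i^2, \tag{9}$$

$$\langle x,z\rangle=\theta\langle\xi,z\rangle+\sum_ib_i\langle a_i,z\rangle\quad\text{for all }z\in V, \tag{10}$$

$$\sum_{m\in I_k}2^mb_m\le5\|x\|\quad\text{for all }k\ge0. \tag{11}$$

*Proof.* We first check that $\frac12b_i(\cdot)^2+\frac12\tau_i\|a_i\|\,\|\cdot\|^2$ is convex. By continuity, it suffices to consider lines $\xi+tz$ which miss the origin. Put $r(t)=\|\xi+tz\|$ and $\ell(t)=\langle\xi+tz,a_i\rangle-\tau_ir(t)$. Then $0\le r''\le\|z\|^2/r$ and $\ell^+\le\|a_i\|r$. The function $\frac12(\ell^+)^2$ has the locally Lipschitz derivative $\ell^+\ell'$, and almost everywhere
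$$(\ell^+\ell')'\ge\ell^+\ell''\ge-\tau_i\|a_i\|\,\|z\|^2.$$
This proves the claim.

Since $\sum_i\tau_i\|a_i\|<\frac12$, the function $g-\frac14\|\cdot\|^2$ is a sum of nonnegative continuous convex functions. Thus $g$ is proper, lower semicontinuous and strongly convex with modulus $\frac12$. It follows that $f$ is Fréchet differentiable and that $\nabla f=(\partial g)^{-1}$ is $2$-Lipschitz [4, Theorem 18.15].

Homogeneity passes from $g$ to $f$, and $g\ge\frac12\|\cdot\|^2$ gives $f\le\frac12\|\cdot\|^2$. The function $g$ is finite on $V$. For $x\neq0$, choose $z\in V$ with $\langle x,z\rangle>0$. Then $f(x)\ge t\langle x,z\rangle-t^2g(z)>0$ for small $t>0$. If $x\in S$, then by (8) the minorant $\frac12\|\cdot\|^2$ touches $g$ at $x$. Hence $x\in\partial g(x)$, that is, $\nabla f(x)=x$.

For $\xi=\nabla f(x)$, Euler's identity and the Fenchel equality give $\langle x,\xi\rangle=2f(x)=2g(\xi)\ge\|\xi\|^2$. This proves $\|\xi\|\le\|x\|$ and (9).

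Now let $\|\xi\|=1$. The bounds on $\theta$ follow from $0\le b_i\le\|a_i\|$. For $z\in V$ and $|t|\,\|z\|\le\frac12$, the derivative of $t\mapsto\frac12b_i(\xi+tz)^2$ is bounded in absolute value by
$$2\|a_i\|\big(|\langle a_i,z\rangle|+\tau_i\|z\|\big).$$
These bounds are summable, because $\langle a_m,z\rangle=0$ for all large $m$. Since $g(\xi)<\infty$, we may differentiate $g(\xi+tz)$ term by term at $t=0$. As $x\in\partial g(\xi)$, the derivative equals $\langle x,z\rangle$, and we obtain (10).

Finally, take $z=y_k+y_{k+1}$ in (10). We have $\langle a_m,z\rangle\ge0$ for all $m\ge1$, and $\langle a_m,z\rangle=2^m$ for $m\in I_k$. The left side of (11) is therefore at most $\sqrt2(\|x\|+2)$. This is at most $5\|x\|$, since $\|x\|\ge1$. □

For $x\ne0$, we introduce the Rayleigh quotient and the cosine of the angle between $x$ and $\nabla f(x)$:

$$q(x)=\frac{2f(x)}{\|x\|^2},\qquad c(x)=\frac{2f(x)}{\|x\|\,\|\nabla f(x)\|}.$$

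Both take values in $(0,1]$ and are constant on open rays. In studying them we may thus assume that $\xi=\nabla f(x)$ has norm one. Writing $h=2f(x)\ge1$, we then have

$$q=\frac h{\|x\|^2},\qquad c=\frac h{\|x\|},\qquad h=\frac{c^2}q,\qquad \|x\|=\frac cq. \tag{12}$$

**Lemma 5.** *For $x\neq0$, we have $q(x)=1$ if and only if $x\in S$. There is a constant $C$ such that*

$$c(x)\le\frac{C}{\ln(1/q(x))}\quad\text{for all }x\notin S.$$

*Proof.* On $S\setminus\{0\}$ we have $q=1$ by Lemma 4. Conversely, if $q=1$, then (12) gives $h=c=\|x\|=1$. Hence $x=\xi$ and all $b_i$ vanish, so $x\in S$ by (8).

If $m\in I_k$ and $b_m>0$, then (5) and $\tau_{m+1}\le1\le2^{m-k}$ give
$$b_{m+1}\ge\langle\xi,a_{m+1}\rangle-\tau_{m+1}\ge2b_m-4\cdot2^{m-k}.$$
Thus $2b_m^2\le b_mb_{m+1}+4\cdot2^{m-k}b_m$ for every $m\in I_k$. We sum over $m\geq 1$ and use $\sum b_mb_{m+1}\le\sum b_m^2<\infty$ to get
$$\sum_{m\ge1}b_m^2\le4\sum_{k\ge0}2^{-k}\sum_{m\in I_k}2^mb_m.$$

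Fix an integer $N\ge0$. For $k<N$ use $b_m\le\sqrt h$, and for $k\ge N$ use (11). Since $1+\sum_jb_{-j}^2\le2$, we obtain from (9)
$$h\le5\cdot2^{2^N}\sqrt h+40\cdot2^{-N}\|x\|,\qquad\text{that is,}\qquad c\le5\cdot2^{2^N}\sqrt q+40\cdot2^{-N}.$$
Let $L=\log_2(1/q)$. If $L\ge4$, choose $N$ with $L/8<2^N\le L/4$. This gives $c\le5\cdot2^{-L/4}+320/L$. If $0<L<4$, then $c\le1\le4/L$. □

The next lemma is a condition of Palais–Smale type. It rules out both eigenvectors and approximate eigenvectors of $\nabla f$ at every level $0<q<1$.

**Lemma 6.** *For every $\delta\in(0,\frac12)$, the function $c$ is bounded away from $1$ on $\{x\ne0:\delta\le q(x)\le1-\delta\}$.*

*Proof.* Suppose otherwise. Then there are points $x_n$, with $\xi_n=\nabla f(x_n)$ of norm one, such that $c(x_n)\to1$ and $q(x_n)\to1/h$ for some $h\in(1,\infty)$. By (12), both $\langle x_n,\xi_n\rangle$ and $\|x_n\|$ tend to $h$, so $\|x_n-h\xi_n\|\to0$. Passing to a subsequence, assume that $\xi_n\rightharpoonup\xi$. Then $x_n\rightharpoonup h\xi$, and
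$$b_i(\xi_n)\to\bar b_i:=(\langle\xi,a_i\rangle-\tau_i)^+\quad\text{for each }i.$$

By (6) and (11), the numbers $2^{|i|}b_i(\xi_n)$ are bounded uniformly in $i$ and $n$. We can therefore pass to the limit in (9) and (10). With $\theta=1-\sum_i\tau_i\bar b_i\le1$, this gives
$$\sum_i\bar b_i^2=h-1,\qquad (h-\theta)\langle\xi,z\rangle=\sum_i\bar b_i\langle a_i,z\rangle\quad(z\in V).$$

Put $v=(h-\theta)\xi-\sum_{j\ge1}\bar b_{-j}a_{-j}$. Since $V$ contains every vector orthogonal to all the $y_k$, the vector $v$ lies in the closed span of the $y_k$. The partial sums of $\sum_{m\ge1}\bar b_ma_m$ lie in the same span. Their coordinates are nonnegative and increase to those of $v$, so these partial sums converge to $v$ in norm. Consequently

$$(h-\theta)\xi=\sum_i\bar b_ia_i. \tag{13}$$

Taking the inner product with $\xi$, we find
$$(h-\theta)\|\xi\|^2=\sum_i\bar b_i(\bar b_i+\tau_i)=(h-1)+(1-\theta)=h-\theta.$$
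As $h>\theta$, it follows that $\|\xi\|=1$, and hence $\bar b_i=b_i(\xi)$. These numbers are not all zero, because $h>1$. By (8), $\xi\notin S$, and so $\bar b_{-j}>0$ for some $j\ge1$. Put $\eta=\bar b_{-j}\varepsilon_j/j>0$ for such a $j$.

Now take the inner product of (13) with $y_k$. The positive indices contribute nonnegative terms. By (6), the coefficients with negative index have sum at most $1$, and
$$(h-\theta)\langle\xi,y_k\rangle\ge\eta\,2^{-k}-4^{-k}.$$
On the other hand, $a_{2^k}=2^{2^k}y_k$, so
$$\langle\xi,y_k\rangle\le2^{-2^k}\big(\bar b_{2^k}+\tau_{2^k}\big)\le2^{-2^k}(\sqrt h+1).$$
These two estimates are incompatible for large $k$. □

## 3. Main Results

We first establish the restriction which convergence sets must satisfy.

**Theorem 7.** *Let $A,B$ be homogeneous maximal monotone operators with $F=\{0\}$, and let $\beta_n=\beta$ and $\mu_n=\mu$ be constant. Then the convergence set of (2) is either $H$ or a thin cone. In the second case, strong convergence fails on an open dense set whose complement is Haar null.*

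*Proof.* The map $T=J^B_\mu J^A_\beta$ is nonexpansive and positively homogeneous. Hence $\rho(x)=\lim_n\|T^nx\|$ defines a $1$-Lipschitz, positively homogeneous function with $\rho\circ T=\rho$. By Lemma 1, the convergence set is $S=\rho^{-1}(0)$. It is therefore a closed cone, and $\rho\le\operatorname{dist}(\cdot,S)$.

Suppose that $\rho(x)>0$ for some $x$. The unit vectors $v_n=T^nx/\|T^nx\|$ converge weakly to $0$, and
$$1\ge\operatorname{dist}(v_n,S)\ge\rho(v_n)=\frac{\rho(x)}{\|T^nx\|}\to1.$$
The conclusions follow from (4) and Lemma 3. □

For the converse we can allow variable parameters. Call a sequence $(\gamma_n)_{n\ge1}$ of positive numbers *admissible* if its partial sums $\Gamma_n=\gamma_1+\dots+\gamma_n$ satisfy

$$\Gamma_n\to\infty\qquad\text{and}\qquad M:=\sup_{n\ge2}\frac{\gamma_n}{\Gamma_{n-1}}<\infty. \tag{14}$$

Every bounded nonsummable positive sequence is admissible. So is $(\beta_0,\mu_1,\beta_1,\mu_2,\dots)$ under the hypotheses of [8], where both sequences are bounded away from zero and the ratios $\beta_{n+1}/\beta_n$ and $\mu_{n+1}/\mu_n$ tend to $1$.

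**Theorem 8.** *Let $S$ be a thin cone. There is a convex function $f:H\to\mathbb R$, positively homogeneous of degree two, with Lipschitz gradient and with $0$ as its only minimizer, such that the following hold.*

(a) *For every admissible $(\gamma_n)$ and every $x_0\in H$, the sequence $x_n=J^{\nabla f}_{\gamma_n}x_{n-1}$ converges weakly to $0$. It converges strongly if and only if $x_0\in S$.*

(b) *Every solution of $x'(t)=-\nabla f(x(t))$ converges weakly to $0$ as $t\to\infty$. It converges strongly if and only if $x(0)\in S$.*

*Proof.* Let $f$ be given by (7). If $x_0\in S$, then $\nabla f$ is the identity on the ray through $x_0$. Thus $x_n=x_0/\prod_{i\le n}(1+\gamma_i)\to0$, and the solution starting at $x_0$ is $e^{-t}x_0$.

From now on let $x_0\notin S$, so that $q(x_0)<1$. By Lemmas 5 and 6, there is $\kappa>0$ such that

$$1-c(x)^2\ge\kappa\quad\text{whenever }x\ne0\text{ and }q(x)\le q(x_0). \tag{15}$$

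(a) We have $x_{n-1}=x_n+\gamma_n\xi_n$, where $\xi_n=\nabla f(x_n)$. Since $\nabla f(0)=0$, no $x_n$ vanishes. Put
$$q_n=q(x_n),\qquad c_n=c(x_n),\qquad t_n=\frac{\gamma_n\|\xi_n\|^2}{2f(x_n)}=\frac{\gamma_nq_n}{c_n^2}.$$
Expanding the square and using Euler's identity gives

$$\|x_{n-1}\|^2=\|x_n\|^2+2\gamma_nf(x_n)(2+t_n)=\|x_n\|^2\big(1-c_n^2+c_n^2(1+t_n)^2\big). \tag{16}$$

The gradient of $f$ at $(1+t_n)x_n$ is $(1+t_n)\xi_n$, which is orthogonal to $x_{n-1}-(1+t_n)x_n$. By convexity,

$$f(x_{n-1})\ge(1+t_n)^2f(x_n). \tag{17}$$

Combining (16) and (17), we get

$$\frac{q_n}{q_{n-1}}\le c_n^2+\frac{1-c_n^2}{1+t_n}=1-(1-c_n^2)\frac{t_n}{1+t_n}. \tag{18}$$

In particular, $(q_n)$ is nonincreasing. By (15), the positive numbers $L_n=\ln(1/q_n)$ satisfy

$$L_n-L_{n-1}\ge\kappa\,\frac{t_n}{1+t_n}. \tag{19}$$

If $(L_n)$ were bounded, then (19) would give $\sum t_n<\infty$. This is impossible, because $t_n\ge\gamma_nq_n$ and $\Gamma_n\to\infty$. Hence $q_n\to0$, and $c_n\to0$ by Lemma 5. Since $(x_n)$ is bounded by (16), we also have $f(x_n)\to0$. Every weak cluster point of $(x_n)$ therefore minimizes $f$, and so $x_n\rightharpoonup0$.

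It remains to show that $\lim\|x_n\|>0$. By (19) and Lemma 5,
$$d_n:=\frac{\gamma_nq_n}{1+t_n}=c_n^2\,\frac{t_n}{1+t_n}\le\frac{C^2}{\kappa}\,\frac{L_n-L_{n-1}}{L_n^2}\le\frac{C^2}\kappa\Big(\frac1{L_{n-1}}-\frac1{L_n}\Big),$$
so $\sum d_n<\infty$.

For $n\geq2$ put $D_n=\Gamma_{n-1}(q_{n-1}-q_n)\ge0$, and let $R=4M+2$. For all large $n$ we have $c_n^2\le1/R$. If for such an $n$ we also have $1+t_n\ge R$, then (18) gives $q_{n-1}\ge(2M+1)q_n$, and (14) gives $D_n\ge2\gamma_nq_n$. If instead $1+t_n<R$, then $\gamma_nq_n\le Rd_n$. In both cases

$$\gamma_nq_n\le\tfrac12D_n+Rd_n. \tag{20}$$

Consequently, for all large $n$,
$$\Gamma_nq_n-\Gamma_{n-1}q_{n-1}=\gamma_nq_n-D_n\le Rd_n-\tfrac12D_n.$$
Summing gives $\sum D_n<\infty$, and then $\sum\gamma_nq_n<\infty$ by (20). Since $\gamma_nq_{n-1}\le\gamma_nq_n+MD_n$, the series $\sum\gamma_nq_{n-1}$ converges as well.

Finally, (16) and (17) imply
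$$\|x_n\|^2\ge\|x_{n-1}\|^2-4\gamma_nf(x_{n-1})=(1-2\gamma_nq_{n-1})\|x_{n-1}\|^2.$$
As no $x_n$ is zero and $\sum\gamma_nq_{n-1}<\infty$, the norms have a positive limit.

(b) By uniqueness, the solution starting at $x_0$ never vanishes. Along it,
$$(\ln\|x\|^2)'=-2q,\qquad(\ln f(x))'=-2q/c^2.$$
Thus $L=\ln(1/q)$ satisfies $L'=2q(1-c^2)/c^2\ge0$, and (15) applies. It gives $L'\ge2\kappa e^{-L}$, so $q\to0$. Weak convergence follows as in (a). By Lemma 5,
$$\int_0^\infty2q\,dt\le\frac{C^2}\kappa\int_0^\infty\frac{L'}{L^2}\,dt=\frac{C^2}{\kappa L(0)}<\infty,$$
and hence $\|x(t)\|$ has a positive limit. □

We can now answer the question of the introduction.

**Theorem 9.** *Let $S$ be a proper subset of $H$.*

(a) *Fix constant parameters $\beta,\mu>0$. Then $S$ is the convergence set of (2) for some homogeneous maximal monotone operators $A,B$ with $F=\{0\}$ if and only if $S$ is a thin cone.*

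(b) *Fix a closed hyperplane $K_1$ through the origin. Then $S$ is the convergence set of (1) for some closed convex cone $K_2$ with $K_1\cap K_2=\{0\}$ if and only if $S$ is a thin cone and $S+K_1^\perp=S$.*

*In both settings, $H$ itself also occurs as a convergence set.*

*Proof.* Part (a) follows from Theorem 7 and from Theorem 8 with $A=B=\nabla f$. The whole space occurs for $A=B=I$ and for $K_2=\{0\}$, respectively.

The conditions in (b) are necessary by Theorem 7, and because $x_1$ depends only on $P_{K_1}x_0$. Conversely, suppose that they hold. Let $e$ be a unit normal to $K_1$, and write $S=S_0+\mathbb Re$ with $S_0=S\cap K_1$. If $(y_k)$ is as in (3), then $P_{K_1}y_k\rightharpoonup0$, $\|P_{K_1}y_k\|\to1$, and $\sigma_{S_0}(P_{K_1}y_k)\le\sigma_S(y_k)\to0$. By Lemma 3, $S_0$ is thin in the Hilbert space $K_1$.

Let $f:K_1\to\mathbb R$ be given by Theorem 8 for $S_0$. The function $p=\sqrt{2f}$ is the gauge of the convex set $\{2f\le1\}$. It is sublinear and continuous, and vanishes only at $0$. Therefore
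$$K_2=\{z+te: z\in K_1,\ t\ge p(z)\}$$
is a closed convex cone with $K_1\cap K_2=\{0\}$. For $x\in K_1$ we have $P_{K_2}x=z+p(z)e$, where $z$ minimizes $\|x-z\|^2+2f(z)$. In other words, $z=J_1^{\nabla f}x$. Hence
$$x_{2n+1}=(J_1^{\nabla f})^nP_{K_1}x_0.$$
By Lemma 1 and Theorem 8, $(x_n)$ converges strongly exactly when $P_{K_1}x_0\in S_0$, that is, when $x_0\in S$. □

For two closed convex cones meeting only at $0$, the convergence set of (1) is never $\{0\}$. It contains the polar cone of $K_1$, and it equals $H$ if $K_1=H$. The next application of Theorem 8 shows that this obstruction disappears for general convex sets.

**Theorem 10.** *There are closed convex sets $K_1,K_2\subset H$ with $K_1\cap K_2=\{0\}$ for which the convergence set of (1) is $\{0\}$.*

*Proof.* Let $f:\ell^2\to\mathbb R$ be given by (7) for $S=\{0\}$, and let $e\in\ell^2$ be a unit vector. Identify $H$ with the space of square summable sequences $X=(X_j)_{j\ge1}$ of elements of $\ell^2$. The sets
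$$K_1=\{X:\|X_j\|\le4^{-j}\text{ for all }j\},$$
$$K_2=\Big\{X:2^{-j}\sum_{i<j}f(X_i)\le4^{-j}+\langle X_j,e\rangle\text{ for all }j\Big\}$$
are closed and convex, and contain $0$. A common point satisfies $\sum_{i<j}f(X_i)\le2^{1-j}$ for all $j$, and so it is $0$.

Let $H_l=\{X:X_i=0\text{ for }i<l\}$. Suppose that $Y=P_{K_1}X$ with $X\in H_l$, or that $Y=P_{K_2}X$ with $X\in H_l\cap K_1$. We claim that $Y\in H_l$ and that

$$\|Y_l\|<4^{-l}\quad\Longrightarrow\quad X_l=Y_l+\gamma\nabla f(Y_l)\ \text{ for some }\gamma\in[0,1]. \tag{21}$$

For $P_{K_1}$ this is clear, with $\gamma=0$. Consider $P_{K_2}$. Replacing the first $l-1$ components by zero maps $K_2$ into itself, so $Y\in H_l$. Also, both $\|Y\|$ and $\|X-Y\|$ are at most $\|X\|<\frac13$.

Assume that $\|Y_l\|<4^{-l}$. Let $W_j=2^{-j}e$ for $j>l$ and $W_j=0$ otherwise, so that $\|W\|\le\frac12$. Fix $z\in\ell^2$ and $s>\langle\nabla f(Y_l),z\rangle^+$. Define $Y^t$ by $Y^t_l=Y_l+tz$ and $Y_j^t=Y_j+2tsW_j$ for $j\ne l$. For small $t>0$ we have
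$$\|Y^t_l\|<4^{-l},\qquad\|Y^t\|\le1,\qquad f(Y_l^t)\le f(Y_l)+ts.$$
Convexity and the bound $\|\nabla f(x)\|\le\|x\|$ give, for every $j>l$,
$$\sum_{l<i<j}\big(f(Y_i^t)-f(Y_i)\big)\le2ts\,\|Y^t\|\,\|W\|\le ts.$$

Thus $Y^t$ satisfies the inequalities defining $K_2$ for $j\le l$. For $j>l$, the left side has increased by at most $2^{1-j}ts$, and the right side by exactly this amount. Hence $Y^t\in K_2$. The inequality $\langle X-Y,Y^t-Y\rangle\le0$ now yields
$$\langle X_l-Y_l,z\rangle\le2s\|X-Y\|\,\|W\|\le s.$$
It follows that $\langle X_l-Y_l,z\rangle\le\langle\nabla f(Y_l),z\rangle^+$ for all $z$. The right side is the support function of the segment $[0,\nabla f(Y_l)]$, so (21) holds.

Now start (1) at a nonzero point whose first nonzero component has index $l$. Let $v_n$ be the $l$-th component of the $n$-th iterate. By the claim, no $v_n$ vanishes. If $v_n\to0$, then for all large $n$ we have $v_{n-1}=v_n+\gamma_n\nabla f(v_n)$ with $\gamma_n\in[0,1]$. When $\sum\gamma_n=\infty$, this contradicts Theorem 8(a), after the steps with $\gamma_n=0$ are omitted. When $\sum\gamma_n<\infty$, it contradicts $\|v_n\|\ge\|v_{n-1}\|/(1+\gamma_n)$. So the iterates, which converge weakly to $0$ by Lemma 1, do not converge strongly. □

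*Remark* 11. Every closed cone in a closed subspace of infinite codimension is thin. Let $E$ be a closed affine subspace of the hyperplane $K_1$, of infinite codimension and with $0\notin E$, and let $Z\subset E$ be any closed set. Apply Theorem 9(b) to the sum of $K_1^\perp$ and the smallest closed cone containing $Z$. This gives a convex cone $K_2$ for which the good starting points in $E$ are exactly those of $Z$. Along a line, for instance, they may form a Cantor set.

On the other hand, the union $S$ of a closed convex cone and its polar is never thin, because Moreau's decomposition gives $\sigma_S(y)\ge\|y\|/\sqrt2$. Under the hypotheses of Theorem 7, strong convergence on such a union therefore implies strong convergence everywhere. In $\ell^2$, it suffices to test the nonnegative and the nonpositive sequences.

*Remark* 12. Neither homogeneity nor the condition $F=\{0\}$ can be omitted from Theorem 7. Let $v$ be a unit vector, let $f$ be given by (7) for $S=\mathbb Rv$, and put $\psi(x)=\langle x,v\rangle+\|x-\langle x,v\rangle v\|$.

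Take for $A$ the normal cone operator of $\{\psi\le2\}$, and let $B=\nabla f$. Then $F=\{0\}$. The set $\{\psi\le2\}$ contains the unit ball, so the points of that ball outside $\mathbb Rv$ are bad. The points $2v+s(v+z)$ with $s\ge0$, $z\perp v$ and $\|z\|\le1$ are projected onto $2v$ and are good. They form a set with nonempty interior.

For a homogeneous example, work in $H\times\mathbb R$ with the normal cone operator of the epigraph of $\psi$ and with $B(x,t)=(\nabla f(x),0)$. Now $F$ is a ray. The points $(x,2)$ with $\|x\|\le1$ and $x\notin\mathbb Rv$ are bad. The points $(tv,t)+s(v+z,-1)$, with $t\ge0$ and $s,z$ as before, are good, and again they form a set with nonempty interior.

*Remark* 13. The exact anchored scheme of [8] replaces the arguments of the two resolvents in (2) by convex combinations with a fixed vector $u$, which receives the weights $\alpha_n,\lambda_n\in(0,1)$. Take $u=0$, $A=B=\nabla f$ as in Theorem 8, and admissible parameters. By homogeneity, the anchored iterates are those of (2), multiplied by the product of the factors $1-\alpha_k$ and $1-\lambda_k$ used so far. From a starting point outside $S$, they therefore converge strongly if and only if $\sum(\alpha_n+\lambda_n)=\infty$. For these operators, the divergence hypothesis of [8] is needed at every such point, even though the anchor is the solution itself.

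*Remark* 14. Theorem 7 applies to Hundal's sets [15] and to the family of Bauschke and Tung [7]. The failure which those papers establish along particular orbits is therefore generic. Theorem 8 contains the existence statements of Baillon [2] and Güler [14], and Theorem 9(b) contains that of Hundal, in each case with the entire convergence set prescribed. The proofs do not use those examples.

Three ingredients have known precedents. The closedness of the set of good points is observed in [17]. The monotonicity of the Rayleigh quotient along homogeneous gradient flows is standard; see [11]. Links between Hundal's example and proximal iterations appear in [3, 6].
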